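# FUNCTIONAL DEPENDENCIES AS PARTIAL OPTIMALITY IN THE STRUCTURAL LABELING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supermodular decomposition confines all optimal labelings of a (max,+) problem to an interval of labels in each object. We extend this to restrictions that may also make the label of one object a function of the label of another. Fix a numbering of the objects, a rooted tree on each label set, and a level $r\ge3$ of the Sherali–Adams relaxation. These data assign a map of labelings to each system of restrictions. Among the systems whose map strictly improves the relaxation there is a strongest one, and we find it in polynomial time. With suitably rooted paths as trees, it is at least as strong as the interval theorem. With stars, it is at least as strong as maximum persistency over subset-to-one maps. On an explicit family of problems it removes two thirds of the objects, while no strictly improving map that acts on objects separately removes a single label. For $r\ge5$, matching all numberings at once is NP-hard.

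**Introduction.** MAP estimation in Markov random fields, ground states of spin systems and the maximum cut problem are all instances of one NP-hard labeling problem. Although it cannot be solved efficiently in general, one can often prove that all its solutions satisfy some simple restrictions, and so pass to a smaller problem. The best understood restrictions concern single variables. They say nothing about two variables that are both undetermined but always change together. This paper concerns restrictions of the latter kind.

**Problem formulation.** Let $G=(T,E)$ be a graph whose vertices $T=\{1,\dots,n\}$ are called *objects*. Object $t$ has a finite set of labels $K_t$, and $K=\max_t|K_t|$. A *labeling* $k$ selects $k_t\in K_t$ for every $t$. Given rational weights $q$, we maximize the quality

$$Q(k)=\sum_{t\in T}q_t(k_t)+\sum_{st\in E}q_{st}(k_s,k_t). \tag{1}$$

The set of maximizers is denoted by $\mathrm{OPT}$.

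Our starting point is Theorem 5 of Shekhovtsov [1]. Let $G$ be bipartite and the label sets ordered. Let $q=q^1+q^2$, where $q^1$ is supermodular and $q^2$ is submodular. Suppose that in each object the optimal labelings of $q^1$ and of $q^2$ use the same set of labels. Then every $k\in\mathrm{OPT}$ satisfies

$$k^{\rm dwn}\le k\le k^{\rm up}, \tag{2}$$

where $k^{\rm dwn}$ and $k^{\rm up}$ are the lowest and highest optimal labelings of $q^1$. This extends the persistency of roof duality [2] to many labels. Related restrictions were obtained by Kovtun [3], by the MQPBO method [4], which works on arbitrary graphs, and by generalized roof duality [5].

A common explanation of such results is given in [6]. A map $p$ of labelings is *strictly improving* if $Q(p(k))>Q(k)$ whenever $p(k)\ne k$. Such a map fixes every optimal labeling, and a sufficient condition for strict improvement can be checked by linear programming. In [6, 7, 8] the best map satisfying this condition is found in polynomial time among the *subset-to-one* maps, which replace some labels of each object by a given test label. This is known as maximum persistency. All these maps are *object-wise*: $p(k)_t$ depends only on $k_t$.

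Relations between pairs of variables have been obtained by probing [9, 10], from multicommodity flows [11], and from subgraph criteria for multicut and max-cut [12]. The criteria of [12] use improving maps that are not object-wise, and the subgraphs are selected heuristically. We know of no maximum persistency theorem for maps that copy labels between objects.

We prove such a theorem (Theorem 1). The algorithm discovers which objects depend on which, and through which functions. We then show that it contains (2) and the result of [7] (Statements 1 and 2), and that it can be much stronger (Statement 3). The numbering of the objects is an input, and Statement 4 shows why.

The improving-map framework is taken from [6]. The loop of repeated relaxations, and the use of composition to prove its optimality, are adapted from [7]. The new parts are the class of maps, the construction that makes the composition argument work when the dependencies are unknown (Lemmas 2 and 3), and Statements 3 and 4.

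**Relaxed labelings.** Fix $r\ge3$. A *relaxed labeling* $m$ assigns to each $S\subseteq T$ with $|S|\le r$ a probability distribution $m_S$ on $\prod_{t\in S}K_t$, such that $m_{S'}$ is the marginal of $m_S$ whenever $S'\subseteq S$. All sets $S$ are included, whether or not they are connected in $G$. Relaxed labelings form the Sherali–Adams polytope $\Lambda_r$ [13], which has $O(n^rK^r)$ coordinates. Ordinary labelings are identified with point masses.

For a function $h$ of at most $r$ objects, let $m[h]$ be its expectation. Extend $m[\cdot]$ linearly to sums of such functions. The value does not depend on how the sum is written. Indeed, after one label of each object is set aside, the products of indicators of the remaining labels at distinct objects form a basis, and $m[h]$ is determined by the expansion of $h$ in this basis. We write $Q(m)=m[Q]$.

Let $\psi$ be a map of labelings of the form

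$$\psi(k)_t=\psi_t(k_{\rho(t)}),\qquad \rho:T\to T. \tag{3}$$

Define $(\psi m)_S$ as the law of $(\psi_t(k_{\rho(t)}))_{t\in S}$ under $m_{\rho(S)}$. Since $|\rho(S)|\le|S|$, and $S'\subseteq S$ implies $\rho(S')\subseteq\rho(S)$, this defines a linear map of $\Lambda_r$ into itself. Moreover $Q(\psi m)=m[Q\circ\psi]$.

**Dependency schemes.** Let a tree with root $y_t$ be given on each $K_t$. For $A\subseteq K_t$ with $y_t\in A$, let $\pi_A(i)$ be the first label of $A$ on the path from $i$ to $y_t$. Thus $\pi_A(i)=i$ exactly when $i\in A$, and

$$\pi_A\circ\pi_{A'}=\pi_A\qquad\text{whenever }y_t\in A\subseteq A'. \tag{4}$$

If the tree is a star centered at $y_t$, then $\pi_A$ sends all labels outside $A$ to $y_t$. If it is a path and $A$ is an interval, then $\pi_A$ sends each label to the nearest point of $A$.

**Definition 1.** A *scheme* $D$ consists of:

1. a map $\rho:T\to T$ with $\rho(t)\le t$ and $\rho(\rho(t))=\rho(t)$, whose fixed points are called *leaders*;
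2. for each leader $s$, a set $A_s\subseteq K_s$ containing $y_s$;
3. for each object $t$, a function $\varphi_t:A_{\rho(t)}\to K_t$, which is the identity if $t$ is a leader.

The scheme describes the set of labelings

$$X(D)=\{k:\ k_{\rho(t)}\in A_{\rho(t)}\ \text{ and }\ k_t=\varphi_t(k_{\rho(t)})\ \text{ for all }t\}.$$

The functions $\varphi_t$ are arbitrary. In particular, a constant function fixes the object $t$ to a label, which need not be $y_t$. On $X(D)$, problem (1) becomes a problem of the same form whose objects are the leaders and whose label sets are the $A_s$.

To the scheme we assign the map

$$\psi_D(k)_t=\varphi_t\big(\pi_{A_{\rho(t)}}(k_{\rho(t)})\big).$$

It has the form (3), takes values in $X(D)$, and fixes $X(D)$ pointwise. Put

$$v_D(m)=\sum_{t\in T}m\big[\mathbf 1\{k_t\ne\psi_D(k)_t\}\big].$$

This is a nonnegative linear function of $m$. We say that $m$ *obeys* $D$ if $v_D(m)=0$. An ordinary labeling obeys $D$ exactly when it lies in $X(D)$.

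**Definition 2.** A scheme $D$ is *certified* if $Q(\psi_Dm)>Q(m)$ for every $m\in\Lambda_r$ that does not obey $D$.

Applying the definition to point masses shows that $\psi_D$ is then strictly improving. Hence $\mathrm{OPT}\subseteq X(D)$ for every certified $D$.

**Lemma 1.** *If $m$ obeys $D$, then $Q(\psi_Dm)=Q(m)$.*

*Proof.* Write $k'=\psi_D(k)$. Under any distribution $m_S$ with $t,\rho(t)\in S$, we have $k'_t=k_t$ almost surely. This settles the terms $q_t$. For $st\in E$,

$$m[q_{st}(k_s,k_t)]=m[q_{st}(k'_s,k_t)]=m[q_{st}(k'_s,k'_t)].$$

The first equality is computed on $\{s,\rho(s),t\}$ and the second on $\{\rho(s),t,\rho(t)\}$. Both sets have at most three elements. □

**The scheme generated by relaxed labelings.** Let $M$ be a finite subset of $\Lambda_r$, possibly empty. Let $B_t$ be the set of labels that have positive probability at $t$ in some $m\in M$. For $s\ne t$, let $R_{st}$ be the set of pairs of labels that have positive probability at $(s,t)$ in some $m\in M$.

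Say that $s$ *determines* $t$ if $s=t$, or if $R_{st}$ contains no two pairs $(i,j)$, $(i,j')$ with $j\ne j'$. Define

$$\rho(t)=\min\{s:\ s\text{ determines }t\},\qquad A_s=B_s\cup\{y_s\}.$$

Let $s=\rho(t)\ne t$. For $i\in B_s$, let $\varphi_t(i)$ be the unique $j$ with $(i,j)\in R_{st}$. Such a $j$ exists by consistency of marginals. If $y_s\notin B_s$, put $\varphi_t(y_s)=y_t$. For $\rho(t)=t$, let $\varphi_t$ be the identity. Denote these data by $D(M)$.

**Lemma 2.** *$D(M)$ is a scheme, and every $m\in M$ obeys it.*

*Proof.* We first show that determination is transitive. Let $s,t,u$ be distinct, let $s$ determine $t$, and let $t$ determine $u$. Take $(i,l)\in R_{su}$, with positive probability in some $m\in M$. The distribution $m_{\{s,t,u\}}$ gives positive probability to a triple $(i,j,l)$. Then $(i,j)\in R_{st}$ and $(j,l)\in R_{tu}$. So $i$ specifies $j$ uniquely, and $j$ specifies $l$ uniquely. Thus $s$ determines $u$. The cases where two of the objects coincide are trivial.

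Each object determines itself, so $\rho(t)\le t$. By transitivity, $\rho(\rho(t))$ determines $t$. Hence $\rho(t)\le\rho(\rho(t))\le\rho(t)$, and $D(M)$ is a scheme.

Finally, under any $m\in M$ the label of a leader $s$ lies in $B_s$ almost surely. For $\rho(t)=s\ne t$, the pair $(k_s,k_t)$ lies in $R_{st}$ almost surely. Therefore $m$ obeys $D(M)$. □

An object may be determined by several leaders, and $D(M)$ records only the first of them. So we cannot argue that $X(D(M))$ lies inside every scheme obeyed by $M$. The following property replaces that inclusion.

**Lemma 3 (Absorption).** *Let $D=D(M)$, and let $D^*$ be any scheme obeyed by all $m\in M$. Then every leader of $D$ is a leader of $D^*$, and*

$$\psi_D(\psi_{D^*}m)=\psi_Dm\qquad\text{for all }m\in\Lambda_r. \tag{5}$$

*Proof.* Mark the data of $D^*$ by a star, and let $s$ be a leader of $D$. Every element of $M$ obeys $D^*$, so $\rho^*(s)$ determines $s$. By the minimality in the definition of $\rho$, we get $\rho^*(s)\ge\rho(s)=s$. Definition 1 gives $\rho^*(s)\le s$. Hence $s$ is a leader of $D^*$.

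Obedience now gives $B_s\subseteq A^*_s$, and $y_s\in A_s^*$ by definition. Thus $A_s\subseteq A_s^*$.

For $|S|\le r$, all objects of $\rho(S)$ are leaders of $D^*$. Consequently the $S$-component of the left side of (5) is the law, under $m_{\rho(S)}$, of

$$\Big(\varphi_t\big(\pi_{A_{\rho(t)}}(\pi_{A^*_{\rho(t)}}(k_{\rho(t)}))\big)\Big)_{t\in S}.$$

By (4), this equals $(\psi_Dm)_S$. □

**Partial optimality.** Start with $M=\varnothing$ and repeat the following steps.

1. Put $D=D(M)$.
2. Maximize $\Delta_D(m)=Q(m)-Q(\psi_Dm)$ over $\Lambda_r$. Among the maximizers, choose $m$ with the largest $v_D(m)$.
3. If $v_D(m)=0$, return $D$. Otherwise add $m$ to $M$.

In the first round $\psi_D$ is the constant map to $y$, so step 2 solves the ordinary relaxation of (1).

**Theorem 1 (Strongest certified scheme).** *Fix $r\ge3$. For any problem (1), any numbering of its objects and any rooted trees on its label sets, the algorithm stops after at most $nK+\binom n2+1$ rounds and runs in polynomial time. The returned scheme $D^\circ$ is certified, and*

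$$\mathrm{OPT}\subseteq X(D^\circ)\subseteq X(D^*)$$

*for every scheme $D^*$ certified with the same numbering and trees. Moreover, every leader of $D^\circ$ is a leader of $D^*$.*

*Proof.* (1) *Running time.* Suppose that $m$ is added to $M$, so that $v_D(m)>0$. If $m$ gives positive probability to a label outside some $B_t$, then that set grows. This happens at most $nK$ times.

Otherwise every leader $s$ has its label in $B_s\subseteq A_s$ almost surely. Then there is an object $t$ with $s=\rho(t)<t$ such that $m$ gives positive probability to a pair $(i,j)$ with $i\in B_s$ and $j\ne\varphi_t(i)$. The set $R_{st}$ already contains $(i,\varphi_t(i))$. So $s$ ceases to determine $t$, and never determines it again. This happens at most $\binom n2$ times.

Each round solves two linear programs of polynomial size. Their coefficients are computed from $q$ and $D$ alone, the second program also using the optimal value of the first. Only the sets $B_t$ and $R_{st}$ pass from one round to the next, so bit sizes do not accumulate.

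(2) *The result is certified.* In the last round every maximizer of $\Delta_{D^\circ}$ obeys $D^\circ$. By Lemma 1 the maximum is zero. A point $m$ that does not obey $D^\circ$ is not a maximizer, so $\Delta_{D^\circ}(m)<0$. This is Definition 2, and $\mathrm{OPT}\subseteq X(D^\circ)$ follows.

(3) *The elements of $M$ obey every certified scheme.* Fix a certified $D^*$ and use induction on the rounds. Suppose that all current elements of $M$ obey $D^*$, but the point $m$ chosen in step 2 does not. Put $m'=\psi_{D^*}m\in\Lambda_r$. Certification gives $Q(m')>Q(m)$, and Lemma 3 gives $\psi_Dm'=\psi_Dm$. Hence

$$\Delta_D(m')=Q(m')-Q(\psi_Dm)>Q(m)-Q(\psi_Dm)=\Delta_D(m).$$

This contradicts the choice of $m$.

(4) *Inclusion.* By part (3), Lemma 3 applies to $D^\circ$ and $D^*$. This proves the assertion about leaders. Now take $k\in X(D^\circ)$ and put $k'=\psi_{D^*}(k)$. By (5), $\psi_{D^\circ}(k')=\psi_{D^\circ}(k)=k$. Since $\psi_{D^\circ}$ never decreases quality, $Q(k)\ge Q(k')$. But $\psi_{D^*}$ is strictly improving, so $k'=k$, that is, $k\in X(D^*)$. □

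Pairwise structure was needed only in Lemma 1. If $Q$ has terms in up to $d$ objects, one replaces their arguments one at a time. Theorem 1 then holds for every fixed $r\ge\max(3,d+1)$.

**Inclusion of known restrictions.** Schemes with $\rho(t)=t$ for all $t$ restrict single objects, and they are available under every numbering. We compare first with [1]. That maps of the kind below improve the local relaxation is known for auxiliary submodular problems [14] and for MQPBO [6]. We give a direct proof under the hypotheses of [1].

**Statement 1.** *Let the tree on each $K_t$ be the path given by the order of labels. Let its root $y_t$ have positive probability at $t$ in some maximizer of $Q$ over $\Lambda_r$. Then, for every decomposition $q=q^1+q^2$ satisfying the hypotheses of (2), all labelings of $X(D^\circ)$ satisfy (2).*

*Proof.* Write $l=k^{\rm dwn}$ and $u=k^{\rm up}$. Let $c(k)=(k\sqcap u)\sqcup l$, where $\sqcap$ and $\sqcup$ are the componentwise minimum and maximum. Let $Q^1,Q^2$ be the qualities defined by $q^1,q^2$, and put $h^i=Q^i-Q^i\circ c$.

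By supermodularity,

$$Q^1(k\sqcap u)-Q^1(k)\ge Q^1(u)-Q^1(k\sqcup u)\ge0.$$

The last inequality is strict if $k\not\le u$, because $u$ is the highest optimal labeling. The symmetric argument applies to $l$. Thus $h^1=0$ on the box $[l,u]$, and $h^1<0$ outside it.

Consider a mixed second difference of $q^1_{st}(c(k)_s,c(k)_t)$. It equals the corresponding difference of $q^1_{st}$ if the unit square lies in the box, and is zero otherwise. Hence the pairwise terms of $h^1$ have nonnegative mixed second differences. So $h^1$ is a sum of unary terms and nonnegative multiples of products $\mathbf 1\{k_s\ge i\}\mathbf 1\{k_t\ge j\}$.

Given $m\in\Lambda_r$ and $\theta\in(0,1)$, let $k(\theta)_t$ be the $\theta$-quantile of the distribution of $k_t$. For uniform $\theta$, the labeling $k(\theta)$ has the same unary marginals as $m$. It gives each of the above products the largest expectation compatible with these marginals. Therefore

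$$m[h^1]\le\int_0^1h^1(k(\theta))\,d\theta\le0.$$

The last inequality is strict if $m$ gives positive probability to a label outside the box.

Now reverse the order of labels on one side of the bipartite graph. This makes $q^2$ supermodular. Its optimal labelings use the same labels as those of $q^1$, so they span the same box and define the same map $c$. The preceding argument therefore applies to $h^2$. Adding the two inequalities gives $Q(cm)>Q(m)$ whenever $m$ uses a label outside the box.

In particular, maximizers of $Q$ over $\Lambda_r$ use only labels of the box, so $l\le y\le u$. Thus $c=\psi_D$ for the scheme with $\rho(t)=t$ and $A_t=[l_t,u_t]$. This scheme is certified, and Theorem 1 applies. □

The *local polytope* consists of consistent distributions on the objects and edges of $G$. An object-wise map is *strictly relaxed-improving* [6] if it strictly increases the quality of every point of this polytope that it changes.

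**Statement 2.** *(a) Let the trees be stars centered at a test labeling $y$. Then $X(D^\circ)$ lies in the image of every strictly relaxed-improving subset-to-one map with test labeling $y$. In particular, it lies in the image of the optimal map of [7].*

*(b) With the trees of Statement 1, $X(D^\circ)$ lies in the box given by the strong persistency of MQPBO, on any graph.*

*Proof.* A point of $\Lambda_r$ restricts to a point of the local polytope with the same quality, and this restriction commutes with object-wise maps. So a strictly relaxed-improving map strictly increases $Q(m)$ for every $m\in\Lambda_r$ that uses a label which the map changes.

In (a), the map is $\psi_D$ for a scheme with $\rho(t)=t$, and this scheme is therefore certified. In (b), the projection onto the MQPBO box is strictly relaxed-improving by [6, Statement 4]. As in Statement 1, the box then contains $y$ and defines a certified scheme. In both cases Theorem 1 applies. □

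Part (a) also holds for subset-to-one maps verified on $\Lambda_r$ itself, as in the framework of [8], since they are certified by definition. Intersecting the results of two runs, one with paths and one with stars, gives all these inclusions together.

**Separation from object-wise maps.** The gain in Theorem 1 does not come only from using a tighter relaxation. Let $H$ be a graph with vertices $1,\dots,N$ and $e$ edges. For $a\in\{0,1\}^N$, let $\mathrm{cut}(a)$ be the number of edges whose ends have different values. Take $3N$ objects $a_i,b_i,z_j$ with labels $0,1$, number the $a_i$ first, and put

$$Q=\mathrm{cut}(a)-\sum_jz_j-W\sum_{i,j}(a_i-b_i-z_j)^2,\qquad W=e+N+1. \tag{6}$$

Expanding the squares gives a problem of the form (1). Let $k^\circ$ be the labeling with all $a_i=1$, $b_i=0$, $z_j=1$.

A *probing step* on a current set $X$ of labelings chooses a set $C$ of objects and splits $X$ into branches according to the labels on $C$. In each branch it takes an object-wise map that keeps those labels and is strictly improving on the branch. It may then discard any labelings that these maps change.

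**Statement 3.** *For problem (6) and any $r\ge3$:*

*(a) $D^\circ$ has at most $N$ leaders, and every labeling of $X(D^\circ)$ has $z=0$ and $b=a$.*

*(b) The identity is the only strictly improving object-wise map.*

*(c) If $H$ has no edges, then no sequence of probing steps with $|C|<N$ discards $k^\circ$.*

*Proof.* (a) Let the $a_i$ be leaders with both labels retained. Let $b_i$ copy $a_i$, and let each $z_j$ be the constant function $0$ of $a_1$. For this scheme,

$$Q(\psi_Dm)-Q(m)=\sum_jm[z_j]+W\sum_{i,j}m[(a_i-b_i-z_j)^2].$$

Each term is the expectation of a nonnegative function of at most three objects. If the sum vanishes, then $z_j=0$ and $a_i=b_i$ almost surely, so $m$ obeys $D$. The scheme is certified, and Theorem 1 applies.

(b) The sum of squares in (6) vanishes only at $k^\circ$ and at labelings with $z=0$, $b=a$. All other labelings have quality at most $e-W<-N=Q(k^\circ)$. Consequently:

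$(*)$ $k^\circ$ is strictly better than every other labeling that has some $z_j=1$ or some pair $(a_i,b_i)=(1,0)$.

The optimal labelings have $z=0$, $b=a$, with $a$ a maximum cut. The complement of a maximum cut is again one, so both labels of every $a_i$ and $b_i$ occur in $\mathrm{OPT}$. A strictly improving object-wise map $p$ fixes $\mathrm{OPT}$. It is therefore the identity on all $a_i$ and $b_i$, and it fixes the label $0$ of each $z_j$. By $(*)$, $p(k^\circ)=k^\circ$. So $p$ fixes the label $1$ of each $z_j$ as well.

(c) Probing never discards optimal labelings. Suppose that $X\supseteq\mathrm{OPT}\cup\{k^\circ\}$, and let $p$ be the map used in the branch of $k^\circ$. If $C$ contains some $z_j$, or both objects of a pair $a_i,b_i$, then $p(k^\circ)=k^\circ$ by $(*)$.

Otherwise, since $|C|<N$, some pair $a_i,b_i$ is disjoint from $C$. All labelings with $z=0$, $b=a$ are now optimal. The branch therefore contains optimal labelings with $a_i=b_i=0$ and with $a_i=b_i=1$. So $p$ is the identity on this pair, and $(*)$ again gives $p(k^\circ)=k^\circ$. □

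Part (b) makes no assumption on how the map is found or verified. Thus on (6) no method based on strictly improving object-wise maps removes any label, whatever order of labels, test labeling or relaxation it uses. Theorem 1 fixes $N$ objects and merges $N$ further pairs.

**Choice of the numbering.** The numbering decides which object of a dependent group supplies the label to the others. For $r\ge5$ this choice cannot be optimized efficiently, even with two labels.

**Statement 4.** *Let $r\ge5$. Unless P = NP, no polynomial algorithm for two-label problems has both of the following properties:*

1. *it never removes a label used by an optimal labeling;*
2. *it removes every label that is unused in $X(D)$ for some numbering and some certified scheme $D$.*

*Proof.* Given $H$ as above and an integer $1\le\gamma\le e$, it is NP-complete to decide whether $H$ has a cut of size at least $\gamma$ [15]. Take objects $a_i,b_i$ and one object $z$. Put $P_i=(a_i-b_i-z)^2$ and

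$$Q=\mathrm{cut}(a)+(\gamma-\tfrac12)z-(2e+1)\sum_iP_i.$$

Suppose that all cuts have size at most $\gamma-1$. The labeling with $a=1$, $b=0$, $z=1$ has quality $\gamma-\frac12$. Every other labeling either has $z=0$, $b=a$, or has some $P_i\ge1$, and in both cases is worse. So the label $1$ of $z$ must be kept.

Suppose instead that $\mathrm{cut}(w)\ge\gamma$. In pair $i$, take $a_i$ as the leader if $w_i=1$, and $b_i$ otherwise. Number the leaders first and retain both their labels. Let the other object of each pair copy its leader, and let $z$ be the constant $0$. Denote the label of the $i$-th leader by $\bar a_i$. For every edge $ij$ of $H$,

$$\mathbf 1\{\bar a_i\ne\bar a_j\}-\mathbf 1\{a_i\ne a_j\}\ \ge\ z\,\mathbf 1\{w_i\ne w_j\}-2(P_i+P_j). \tag{7}$$

Indeed, if $P_i=P_j=0$, then (7) is an equality, both for $z=0$ and for $z=1$. Otherwise its left side is at least $-1$ and its right side is at most $-1$.

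Inequality (7) involves five objects, so it holds in expectation for every $m\in\Lambda_r$. Summing over the edges, and using that degrees are at most $e$, we obtain

$$Q(\psi_Dm)-Q(m)\ge\tfrac12m[z]+\sum_im[P_i].$$

The right side vanishes only if $m$ obeys $D$. Hence $D$ is certified, and the label $1$ of $z$ must be removed.

An algorithm with both properties would therefore decide the cut problem. □

**Conclusion.** The intervals of [1] are a special case of a wider family of restrictions, in which objects may also be functions of other objects. For a given numbering, given rooted trees and a fixed level $r\ge3$, this family has a strongest certified member, computable in polynomial time. With suitable trees it contains the interval theorem and subset-to-one maximum persistency. It can also reduce problems on which every strictly improving object-wise map is the identity.

The price is a sequence of linear programs with $O(n^rK^r)$ variables in place of a maximum flow computation. We have not studied the practical performance of the method.

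**References**

[1] *Shekhovtsov A.* Supermodular decomposition of structural labeling problem // Control Systems and Machines, Kiev, 2005 (accepted; in Russian).

[2] *Hammer P., Hansen P., Simeone B.* Roof duality, complementation and persistency in quadratic 0–1 optimization // Math. Programming. 1984. Vol. 28. Pp. 121–155.

[3] *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max,+) problems // DAGM-Symposium. 2003. Pp. 402–409.

[4] *Kohli P., Shekhovtsov A., Rother C., Kolmogorov V., Torr P.* On partial optimality in multi-label MRFs // ICML. 2008.

[5] *Windheuser T., Ishikawa H., Cremers D.* Generalized roof duality for multi-label optimization: optimal lower bounds and persistency // ECCV. 2012.

[6] *Shekhovtsov A.* Maximum persistency in energy minimization // CVPR. 2014. Research report: arXiv:1404.3653.

[7] *Shekhovtsov A., Swoboda P., Savchynskyy B.* Maximum persistency via iterative relaxed inference in graphical models // IEEE Trans. PAMI. 2018. arXiv:1508.07902.

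[8] *Shekhovtsov A.* Higher order maximum persistency and comparison theorems // Computer Vision and Image Understanding. 2016. Vol. 143.

[9] *Boros E., Hammer P., Tavares G.* Preprocessing of unconstrained quadratic binary optimization. RUTCOR Research Report RRR 10-2006.

[10] *Rother C., Kolmogorov V., Lempitsky V., Szummer M.* Optimizing binary MRFs via extended roof duality // CVPR. 2007.

[11] *Wang D., Kleinberg R.* Analyzing quadratic unconstrained binary optimization problems via multicommodity flows // Discrete Applied Mathematics. 2009. Vol. 157.

[12] *Lange J.-H., Andres B., Swoboda P.* Combinatorial persistency criteria for multicut and max-cut // CVPR. 2019. arXiv:1812.01426.

[13] *Sherali H., Adams W.* A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems // SIAM J. Discrete Math. 1990. Vol. 3. Pp. 411–430.

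[14] *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems. 2011. arXiv:1109.1149.

[15] *Garey M., Johnson D., Stockmeyer L.* Some simplified NP-complete graph problems // Theoretical Computer Science. 1976. Vol. 1. Pp. 237–267.
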